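# Convergence of LIMEFLDL: A Short Proof That Is Uniform in the Kernel Width

Claude

*Autonomous unpublished manuscript*

## Abstract

LIMEFLDL explains a label distribution learning model by a weighted linear fit on random binary masks. Its main theorem bounds the number of masks needed for the explanation to approach its limit. We give a short proof that rescales the normal equations and applies one scalar concentration inequality once. The resulting sample size is bounded independently of the kernel width and of the number of labels. We recover the published threshold, including its numerical constant, for all accuracies $\epsilon\le\max(2,f^2/2)$, where $f$ is the number of features. Some upper limit on $\epsilon$ is necessary: without one, the published statement is false.

## 1. Introduction

A label distribution learning (LDL) model outputs a probability vector over $r$ labels (Geng, 2016). To explain such models, Jia et al. (2025) extended LIME (Ribeiro et al., 2016) to LIMEFLDL, which fits an attribution matrix $A_m$ to $m$ random masks of $f$ features, weighted by a kernel of width $\sigma$. Their main result, Theorem 3.3, asserts that $A_m$ converges to a matrix $\widetilde A$, and that $\mathbb P(\|A_m-\widetilde A\|_F<\epsilon)\ge1-\delta$ when $m=\Omega(\max(m_1,m_2))$, where

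$$
m_1=2^{5+2f}(f+1)f^3e^{2/\sigma^2}\epsilon^{-2}\ln\frac{4f}{\delta},
\qquad
m_2=2^5f^{5/2}r^{1/2}\epsilon^{-2}\ln\frac{4f}{\delta}.
$$

Their argument has three parts. (1) It computes the expected Gram matrix from binomial sums and inverts it by the Sherman–Morrison formula, leaving out the intercept. (2) It applies the matrix Hoeffding inequality to two different matrices. (3) It compares the empirical and expected inverses. The last part is incomplete: their Equation (47) needs a tail bound for the difference of the inverses, whereas their Equation (44) bounds the difference of the matrices.

We replace all three parts. (1) We rescale the normal equations so that the expected system is the identity, intercept included. (2) We control both sides of the system by a single real random variable. (3) We bound the solution by the triangle inequality.

The contributions are as follows.

- We give a complete proof whose only concentration tool is McDiarmid's scalar inequality. It needs no matrix concentration and no lemma of Jia et al.
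- The same proof removes the factor $e^{2/\sigma^2}$ and the term $m_2$, and it also yields a stability bound.

## 2. Related Works

**Convergence of LIME.** Garreau & von Luxburg (2020) and Garreau & Mardaoui (2021) proved concentration for tables and images by explicit inversion, matrix Hoeffding, a separate bound for the responses, and a perturbation argument. Tan et al. (2023) treated the masks and weights used here, with a scalar output and a ridge penalty. Theirs is the closest earlier analysis, and we use their observation that the weights are proportional to a product Bernoulli law.

**Weighted least squares.** Marichal & Mathonet (2011) used orthogonality under product laws to identify the limiting coefficients as weighted Banzhaf values. Our functions $\psi_j$ are the usual inverse-probability weights for those values; see Liu et al. (2026). Hsu et al. (2014) analyzed general random designs by symmetric whitening and three tail bounds, one of them in spectral norm. Concentrating a Gram matrix as a vector in a Hilbert space is standard (Smale & Zhou, 2007), as is applying McDiarmid's inequality to the norm of a mean (Shawe-Taylor & Cristianini, 2004).

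What we add is to place the whole rescaling on one side of the equations. The small variances then cancel exactly, and the crudest norm estimates suffice.

## 3. Proposed Analysis

### 3.1. Problem formation

Let $(z^{(i)},y^{(i)})$, $i\ge1$, be independent copies of $(z,y)$, where $z$ is uniform on $\{0,1\}^f$, $f\ge1$, and $y\in\mathbb R^r$ is a probability vector. The model output $y$ may be a function of $z$, as for images, or may involve further randomness, as for tables. Vectors are columns, and $\widehat{\mathbb E}$ denotes the average over the first $m$ samples. Put $z'=(1,z)$ and

$$
\pi(z)=e^{-\|\mathbf 1-z\|^2/\sigma^2},\qquad
\Delta_m=\widehat{\mathbb E}[\pi z'z'^\top],\qquad
\Gamma_m=\widehat{\mathbb E}[\pi z'y^\top].
$$

Write $\widetilde\Delta=\mathbb E\Delta_m$ and $\widetilde\Gamma=\mathbb E\Gamma_m$.

These are the weights and masks of Jia et al. (Equation (3) and Appendix B.1). Their theorem concerns the unregularized analytical solution in their Equation (11). With multipliers $u_i$ and $c=\frac1m\sum_iu_iz'^{(i)}$, this is the matrix $A\in\mathbb R^{(f+1)\times r}$ satisfying

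$$
\Delta_mA=\Gamma_m-c\mathbf 1^\top,\qquad (z'^{(i)})^\top A\mathbf 1=1\quad(1\le i\le m).
$$

The multiplier term vanishes. Indeed, the constraint gives $\Delta_mA\mathbf 1=\widehat{\mathbb E}[\pi z']=\Gamma_m\mathbf 1$, so $c=0$. Conversely, $\Delta_m^{-1}\Gamma_m$ satisfies the constraint, because $\Gamma_m\mathbf 1$ is the first column of $\Delta_m$. The matrices to be compared are therefore

$$
A_m=\Delta_m^{-1}\Gamma_m,\qquad \widetilde A=\widetilde\Delta^{-1}\widetilde\Gamma .
$$

### 3.2. Main framework

Set

$$
p=\frac1{1+e^{-1/\sigma^2}}\in(\tfrac12,1),\qquad \kappa=2^fp^{f-1}\le2^f,\qquad d=f+2.
$$

The normalized weight $\mu(z)=p^f\pi(z)=\prod_jp^{z_j}(1-p)^{1-z_j}$ is the law of $f$ independent Bernoulli($p$) variables. Define two vectors with coordinates $0,\dots,f$:

$$
v=(1,\;z-p\mathbf 1),\qquad
\psi=2^f\mu(z)\Big(1,\;\frac{z-p\mathbf 1}{p(1-p)}\Big).
$$

Then $v=Tz'$ and $\psi=\pi(z)Dv$ for constant invertible matrices $T$ and $D$. The rescaled normal equations have the matrices

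$$
G_m=\widehat{\mathbb E}[\psi v^\top]=DT\Delta_mT^\top,\qquad
H_m=\widehat{\mathbb E}[\psi y^\top]=DT\Gamma_m. \tag{1}
$$

The denominator $1-p$ in $\psi$ is tiny for a narrow kernel, but it cancels. Checking the cases $z_j=1$ and $z_j=0$ gives

$$
\psi_j=(2z_j-1)\,2^f\prod_{k\ne j}p^{z_k}(1-p)^{1-z_k}\qquad(1\le j\le f). \tag{2}
$$

### 3.3. Analytical solution analysis

The following statements are proved in Appendix B.

**Theorem 3.1 (Convergence).** *The matrix $\widetilde\Delta$ is invertible, $\|\widetilde A\|_F\le\sqrt2\,d$, and $A_m\to\widetilde A$ almost surely. For every $\epsilon>0$ and $\delta\in(0,1)$, if*

$$
m\ge m_*:=3\kappa^2d^2\Big(1+\frac{\sqrt2\,d}{\epsilon}\Big)^2\ln\frac e\delta ,
$$

*then, with probability at least $1-\delta$, $\Delta_m$ is invertible and $\|A_m-\widetilde A\|_F<\epsilon$.*

For $\epsilon\le f$, this is $O(4^ff^4\epsilon^{-2}\ln(e/\delta))$ samples, for all $\sigma$ and $r$. The published threshold follows by comparing numbers, whether or not its $\Omega$ is read as hiding a constant.

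**Corollary 3.2 (Published threshold).** *The probability bound of Theorem 3.1 holds in each of these cases:*

*(a) $\epsilon\le9f^2$ and $m\ge75\,m_1$;*

*(b) $\epsilon\le\max(2,f^2/2)$ and $m\ge m_1$.*

Jia et al. allow every $\epsilon>0$. Appendix A.1 shows that this cannot hold literally. The tolerances excluded from (a) are uninformative, since they exceed the diameter of a ball already known to contain $\widetilde A$.

**Corollary 3.3 (Stability).** *Let $m\ge12\kappa^2d^2\ln(e/\delta)$. With probability at least $1-\delta$, any two models $P,Q$ whose outputs on the sample differ by at most $\tau$ in every entry satisfy $\|A_m^P-A_m^Q\|_F\le2\kappa d\sqrt r\,\tau$.*

Compared with Theorem 3.4 of Jia et al., this bound has no factor $me^{1/\sigma^2}$.

## 4. Conclusions

The convergence of LIMEFLDL follows from the cancellation (2), one scalar tail bound, and the triangle inequality. For the unregularized solution, a single sample size works for every kernel width and every number of labels. Like the original theorem, this does not cover a ridge penalty, which can dominate the fit when the weights are small (Tan et al., 2023).

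## A. More discussions

This appendix concerns how the published statement must be read. The proofs in Appendix B do not use it.

### A.1. The range of $\epsilon$

As $\epsilon\to\infty$, both $m_1$ and $m_2$ tend to zero. The published statement then allows $m=1$, where $\Delta_m$ is singular and $A_m$ is undefined.

No convention for singular samples, and no absolute constant in $\Omega$, repairs this. Alon & Vũ (1997) proved that there are invertible $W\in\{0,1\}^{f\times f}$ whose inverse has an entry of absolute value $f^{(1/2+o(1))f}$, say in column $k$. Let $y=(1,0)$ when $z$ is row $k$ of $W$, and $y=(0,1)$ otherwise. Take

$$
\sigma=1,\qquad m=f+1,\qquad \epsilon=3^f,\qquad \delta=2^{-f(f+1)-1}.
$$

Then $\max(m_1,m_2)\to0$ as $f\to\infty$. With probability $2\delta$, the masks are the rows of $W$ in order, followed by the zero vector. In that case $\Delta_m$ is invertible and the fit interpolates, so the slopes for the first label form column $k$ of $W^{-1}$. The error is at least $f^{(1/2+o(1))f}-\sqrt2\,d$, which exceeds $\epsilon$ for large $f$.

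A statement for all $\epsilon>0$ does hold after clipping. Project $A_m$ onto the Frobenius ball of radius $\sqrt2\,d$, and return zero if $\Delta_m$ is singular. Projection does not increase the error, and the error is now always at most $2\sqrt2\,d<9f^2$. Hence $m\ge75m_1$ suffices for every $\epsilon>0$.

### A.2. The multiplier

The proof of Jia et al. takes $u_i\in(0,1)$. This is incompatible with their constraint, which forces $c=0$ and hence $\sum_iu_i=0$.

If one keeps such $u_i$ and drops the constraint, the theorem is false. Let $f=1$, let $y$ be constant, and let the $u_i$ be independent, uniform on $(0,1)$, and independent of the masks. The fitted intercept is $y-e^{1/\sigma^2}\bar u\mathbf 1$, where $\bar u$ averages the $u_i$ with $z^{(i)}=0$. Its distance from its limit is at least $\sqrt r\,|\bar u-\frac12|$. For fixed $\epsilon,\delta,\sigma$, the published sample size has order $\sqrt r$. At that size, the central limit theorem shows that the distance has order $r^{1/4}$ and tends to infinity in probability as $r\to\infty$.

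## B. Proofs

### B.1. Proof of convergence

**Step 1: The expected system.** The factor $2^f\mu(z)$ turns a uniform expectation into an expectation under $\mu$. Under $\mu$, the variables $z_j-p$ are independent and centered, with variance $p(1-p)$. Hence $\mathbb E[\psi v^\top]=I$.

Put $H=\mathbb E[\psi y^\top]$. By (1) and its expectation, $\widetilde\Delta$ is invertible, $\Delta_m$ is invertible whenever $G_m$ is, and

$$
\widetilde A=T^\top H,\qquad A_m=T^\top G_m^{-1}H_m. \tag{3}
$$

The map $T^\top$ changes only coordinate $0$ of a vector $a$, to $a_0-p\sum_{j\ge1}a_j$. By Cauchy–Schwarz, $\|T^\top a\|^2\le(f+1)\|a\|^2+\|a\|^2=d\|a\|^2$.

By (2) and $p\ge\frac12$, every coordinate of $\psi$ has absolute value at most $\kappa$. Also, $\psi_0$ has mean one, and so do the positive and negative parts of each other $\psi_j$. Thus row $0$ of $H$ is a probability vector, and each other row is a difference of two probability vectors. Therefore $\|H\|_F^2\le1+2f$, which gives $\|\widetilde A\|_F\le\sqrt2\,d$.

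**Step 2: One tail bound.** Since $\|v\|^2\le f+1$ and $\|y\|\le1$, the matrix $X=\psi\,(v^\top,y^\top)$ has Frobenius norm at most $b=\kappa d$. Let $\eta=\|\widehat{\mathbb E}X-\mathbb EX\|_F$, so that

$$
\eta^2=\|G_m-I\|_F^2+\|H_m-H\|_F^2 .
$$

Independence gives $\mathbb E\eta\le(\mathbb E\eta^2)^{1/2}\le b/\sqrt m$.

McDiarmid's inequality (1989) states that if a function of $m$ independent variables changes by at most $\gamma$ when one variable is changed, then it exceeds its mean by $t>0$ or more with probability at most $e^{-2t^2/(m\gamma^2)}$. For $\eta$ we may take $\gamma=2b/m$. So, with probability at least $1-\delta$,

$$
\eta<\frac b{\sqrt m}\Big(1+\sqrt{2\ln(1/\delta)}\Big)\le b\sqrt{\frac{3\ln(e/\delta)}m}, \tag{4}
$$

where the last step is Cauchy–Schwarz. For $m\ge m_*$, this gives $\eta<\epsilon/(\epsilon+\sqrt2\,d)$.

**Step 3: Solving the system.** If $\eta<1$, then $\|G_ma\|\ge(1-\eta)\|a\|$ for every $a$. Thus $G_m$ is invertible, and (3) gives

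$$
A_m-\widetilde A=T^\top G_m^{-1}\big[(H_m-H)-(G_m-I)H\big].
$$

By the triangle and Cauchy–Schwarz inequalities, the bracket has Frobenius norm at most $\eta\sqrt{1+\|H\|_F^2}\le\eta\sqrt{2d}$. Hence

$$
\|A_m-\widetilde A\|_F\le\sqrt2\,d\,\frac{\eta}{1-\eta}.
$$

On the event of Step 2, this is less than $\epsilon$. Finally, $\eta\to0$ almost surely by the strong law of large numbers, so $A_m\to\widetilde A$ almost surely. ∎

### B.2. Proof of the published threshold

Let $q=e^{-1/\sigma^2}$. Since $(1+q)^{f-1}\ge1+(f-1)q\ge fq$, we have $\kappa\le2^f/(fq)$. Therefore

$$
\frac{m_*}{m_1}\le\frac3{32}\cdot\frac{d^2}{f(f+1)}\cdot\Big(\frac{\epsilon}{f^2}+\frac{\sqrt2\,d}{f^2}\Big)^2 .
$$

Both $d^2/(f(f+1))$ and $d/f^2$ decrease with $f$. For $\epsilon\le9f^2$, the ratio is at most $\frac{27}{64}(9+3\sqrt2)^2<75$, which proves (a). For $f\ge2$ and $\epsilon\le f^2/2$, it is at most $\frac14(\frac12+\sqrt2)^2<1$, which proves (b) for $f\ge2$.

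Only the numerical constant in (b) for $f=1$ remains. For $a\in\{0,1\}$, let $N_a$ count the samples with $z=a$, and let $w_a$ be their mean output minus $\mathbb E[y\mid z=a]$. If both counts are positive, $\Delta_m$ is invertible and the fit passes through the two group means. Then

$$
\|A_m-\widetilde A\|_F^2=\|w_0\|^2+\|w_1-w_0\|^2\le5\max_a\|w_a\|^2 .
$$

Inequality (4) holds for any independent, identically distributed vectors of norm at most $b$. Apply it with $b=1$ to each group, conditionally on the masks. The conditional probability that $N_a=0$ or $\|w_a\|\ge\epsilon/\sqrt5$ is at most $e^{1-sN_a}$, where $s=\epsilon^2/15\le1$. Each $N_a$ is Binomial$(m,\frac12)$, and $m\ge m_1\ge256\,\epsilon^{-2}\ln(4/\delta)$. So the total failure probability is at most

$$
2e\Big(\frac{1+e^{-s}}2\Big)^m\le2e^{1-ms/4}\le2e(\delta/4)^4<\delta .\qquad∎
$$

### B.3. Proof of stability

By (4), $\|G_m-I\|_F<\frac12$ with probability at least $1-\delta$, and this event depends only on the masks. On it, (3) gives

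$$
A_m^P-A_m^Q=T^\top G_m^{-1}\,\widehat{\mathbb E}\big[\psi\,(y^P-y^Q)^\top\big].
$$

The first two factors have operator norms at most $\sqrt d$ and $2$. The last has Frobenius norm at most $\kappa\sqrt d\cdot\sqrt r\,\tau$. Multiplying these bounds gives the claim. ∎
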